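# Efficient Attacks Attain the Adversarial Bayes Risk on Smooth Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a classifier can beat the adversarial Bayes risk when the attacker is computationally bounded. For Gaussian data, known efficient attacks match only the bound given by concentration of measure, which can be far below the Bayes risk of the task at hand. We close this gap for binary tasks with arbitrary labels and bounded density relative to a Gaussian.

We first prove two dimension-free facts that hold for every norm. Up to an additive $\varepsilon$, the adversarial Bayes risk is attained by perturbations of Euclidean length $O(\sqrt{\ln(1/\varepsilon)})$. It is also Lipschitz in the logarithm of the radius. For $\ell_\infty$ perturbations of any fixed radius, we then show that a dimension-free number of random trials forces the Bayes risk, up to $\varepsilon$, on every classifier. For $\ell_2$ perturbations of any radius, and for any norm ball of constant Euclidean inradius, we give a polynomial-time label-query attack with the same guarantee. Lower bounds show that the dependence of random search on the radius is optimal up to the constant in the exponent, and that the density assumption cannot be dropped.

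## 1 Introduction

An adversarial example [22] is a small perturbation of an input that causes a misclassification. The least error that any classifier can achieve against such perturbations is the *adversarial Bayes risk*. It has an exact description through optimal transport [3, 19], and it is the usual benchmark for how robust a classifier can be.

This benchmark assumes an attacker with unlimited computation. Mahloujifar and Mahmoody [17] asked whether robust classification can instead rely on computational hardness, as cryptography does. Garg et al. [12] separated bounded from unbounded attackers on a task built from digital signatures. For the standard distributions of learning theory, such as the Gaussian, polynomial-time attacks are known to match the bounds that follow from concentration of measure [17, 9, 2]. Those bounds ignore the shape of the classes. They leave open whether, on some task with Gaussian inputs, a well-designed classifier can hold every efficient attacker far below the Bayes risk.

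We show that it cannot, for $\ell_2$ perturbations of any radius, for $\ell_\infty$ perturbations of any fixed radius, and for every other norm ball of constant inradius. Our attacks see only the labels returned by the classifier, so secret keys do not help the defender either.

**Challenges.** Let $X\sim N(0,I_n)$, let the label be the sign of $\sum_iX_i$, and fix a small $\ell_\infty$ radius $\rho$. The Bayes risk tends to $1/2$ as $n$ grows. Concentration of measure gives only $O(\rho)$, because the same bound must hold when the label is the sign of $X_1$.

Random noise looks equally unpromising. A typical point of the $\ell_\infty$ ball has Euclidean length about $\rho\sqrt n$, and noise of size $\rho$ cannot hide a typical shift of that length [4]. In this example a symmetry helps: reflection in the decision boundary pairs the two classes by moves that are both permitted and of length $O(1)$.

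For arbitrary labels there is no such symmetry, and two difficulties arise. (i) Duality gives a pairing whose moves are permitted, and transport inequalities give one whose moves are short. We need a single pairing with both properties. (ii) An algorithm needs some slack in the radius, and we must show that this slack costs little in every dimension.

**Contributions.** (i) We prove that perturbations of dimension-free Euclidean length attain the adversarial Bayes risk of every norm (Theorem 1). (ii) We prove a sharp dimension-free bound on the effect of shrinking the radius (Theorem 2). (iii) For $\ell_\infty$, we give an attack, `RandAttack`, that attains the Bayes risk with a dimension-free number of queries (Theorem 3). (iv) For general norms, we give an attack, `WalkAttack`, that attains it with $O(n^3)$ queries when the other parameters are fixed (Theorem 4). (v) We prove query lower bounds and show that hardness does help on non-smooth data (Theorems 5 and 6). The proofs are in the Appendix.

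### 1.1 Related Work

The closest results concern computational concentration of measure. Mahloujifar and Mahmoody [17] and Etesami et al. [9] treat product distributions under Hamming distance, and Beigi et al. [2] treat the Gaussian under Euclidean distance. These algorithms move a random point into a given set, with a guarantee that depends only on the measure of that set. Our guarantee is the Bayes risk of each individual task, at the same radius. We use the algorithm of [2] as a subroutine.

Goldwasser et al. [13] construct backdoored classifiers whose adversarial examples cannot be found without a key. An efficient attack therefore cannot be expected to match the worst-case risk of each classifier, which is why we compare with the Bayes risk. The computational cost of *learning* a robust classifier [5, 16] is a separate question.

Robey et al. [20] interpolate between random and worst-case perturbations. Theorem 3 gives a dimension-free comparison between the optimal risks in these two models. Jog [14] bounds the surface area of neighborhoods of sets, with dimension-dependent constants, and applies this to robust risk. Theorem 1 is a form of removal lemma, and such lemmas are known for discrete product graphs [8, 10].

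Our main tool is McCann's displacement convexity [18], in its form for general convex costs [11, 7, 1]. Transport under a convex constraint on the displacement was studied by Jimenez and Santambrogio [15].

## 2 Problem Formulation

A *task* is the law of a pair $(X,Y)\in\mathbb R^n\times\{0,1\}$. Write $P_y(A)=\Pr[X\in A,\,Y=y]$. Let $\gamma=N(0,I_n)$, let $\|\cdot\|$ be the Euclidean norm, and let $B$ be its closed unit ball.

A *threat set* $K$ is the closed unit ball of a norm on $\mathbb R^n$. Its inradius $r_{\rm in}$ and outradius $r_{\rm out}$ are the best constants with $r_{\rm in}B\subseteq K\subseteq r_{\rm out}B$. A *classifier* is any Borel map $h:\mathbb R^n\to\{0,1\}$. The adversarial Bayes risk is
$$R^*(K)=\inf_h\ \Pr[\exists u\in K:\ h(X+u)\ne Y].$$

An *attack* $\mathcal A$ receives an example $(x,y)$, queries $h$ at points of its choice, and outputs a point of $x+K$. Its risk is $R(h,\mathcal A)=\Pr[h(\mathcal A^h(X,Y))\neq Y]$. We say that $\mathcal A$ is *$\varepsilon$-optimal* on a task if
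$$R(h,\mathcal A)\ge R^*(K)-\varepsilon\qquad\text{for every classifier }h.$$
No attack can guarantee more than $R^*(K)$ against every classifier. If an efficient attack is $\varepsilon$-optimal, then computational hardness improves the best achievable risk by at most $\varepsilon$. Our algorithms use exact real arithmetic and sampling.

**Definition 1 (Smooth Task).** A task is *$\lambda$-smooth* with respect to a probability measure $\nu$ if $P_0+P_1\le\lambda\nu$. We call $\nu$ *$\kappa$-log-concave* if it has a density $e^{-V}$ such that $V(x)-\kappa\|x\|^2/2$ is convex, where $V$ may take the value $+\infty$.

The Gaussian $\gamma$ is $1$-log-concave. Every task with $X\sim\gamma$ is $1$-smooth, whatever its labels.

A *$K$-matching* is a measure $\pi$ on pairs $(x,x')$ with $x'-x\in2K$ whose two marginals are at most $P_0$ and $P_1$. Write $|\pi|$ for its total mass. We use the following known consequence of Strassen's theorem [21, 3, 19]:
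$$R^*(K)=\max_{K\text{-matchings }\pi}|\pi|=\inf_{A\text{ closed}}\big[P_0(A^c)+P_1(A+2K)\big].\tag{1}$$
To interpret (1), note that every classifier errs on the midpoint of a matched pair for one of the two labels. Conversely, the bracket bounds the risk of the classifier that outputs $0$ exactly on $A+K$.

## 3 Structure of the Adversarial Bayes Risk

This section resolves the two difficulties above. Both results come from re-pairing a matching so that its intermediate points remain smoothly distributed.

### 3.1 Short Perturbations Suffice

**Theorem 1 (Short Perturbations).** Suppose the task is $\lambda$-smooth with respect to a $1$-log-concave measure. For every threat set $K$ and every $r>0$,
$$R^*(K)\le R^*(K\cap rB)+\lambda e^{-r^2/2}.$$

**Re-pairing under the constraint.** Among the pairings whose moves lie in $2K$, we take a limit of minimizers of strictly convex costs. The midpoints of such a pairing cannot crowd together. Strong log-concavity makes the density at the midpoint of a long move much larger than the geometric mean of the densities at its ends. Since the total mass is one, long moves must be rare.

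**Tightness.** Put the two classes on $\{x_1<-r\}$ and $\{x_1>r\}$, each with density $\lambda=1/(2\gamma\{x_1>r\})$ relative to $\gamma$. Then $R^*(K\cap rB)=0$, while $R^*(K)\to1/2$ as $K$ grows. For $r\ge1$ this gap is $\Theta(\lambda e^{-r^2/2}/r)$, so the exponent is exact.

### 3.2 Remove the Slack in the Radius

**Theorem 2 (Continuity in the Radius).** Suppose the task is $\lambda$-smooth with respect to a $0$-log-concave measure. For every threat set $K$ and every $\eta\in(0,1)$,
$$R^*(K)\le R^*((1-\eta)K)+\lambda\eta.$$

**Tightness.** Let $\nu$ be uniform on $[0,1+\eta]$ and let $K=[-\frac12,\frac12]$. Take equally likely classes, uniform on $[0,\eta]$ and on $[1,1+\eta]$. The two risks are $1/2$ and $0$, and $\lambda\eta=(1+\eta)/2$.

For the rest of the paper, fix $\varepsilon\in(0,1)$ and put
$$\delta=\frac{\varepsilon}{5\lambda},\qquad L=\ln\frac1\delta,\qquad K_\delta=(1-\delta)K\cap\sqrt{2L}\,B.$$
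Apply Theorem 2 to $K$ and then Theorem 1 to $(1-\delta)K$. For a $1$-log-concave reference measure this gives
$$R^*(K_\delta)\ge R^*(K)-2\lambda\delta.\tag{2}$$
It therefore suffices to compete with an unbounded attacker that is restricted to $K_\delta$.

## 4 Algorithm for the $\ell_\infty$ Setting

Let $K=[-\rho,\rho]^n$. Algorithm 1 tries independent random perturbations and returns the first one that succeeds.

> **Algorithm 1** `RandAttack`
>
> **Input:** example $(x,y)$, radius $\rho$, parameter $\delta$.
>
> 1. Set $N=\lceil4L\exp(192L^2/\rho^2)\rceil$.
> 2. Repeat $N$ times:
>    - Draw $\xi$ with independent coordinates of density $q(s)=\rho^{-1}\cos^2(\pi s/(2\rho))$ on $[-\rho,\rho]$.
>    - If $h(x+\xi)\ne y$, return $x+\xi$.
> 3. Return $x$.

**Choice of the noise.** The overlap between two shifts of uniform noise decays with the $\ell_1$ length of the shift, which Theorem 1 does not control. The density $q$ vanishes smoothly at $\pm\rho$, so the overlap is governed by the Euclidean length instead. The two points of a $K_\delta$-matched pair then have noisy versions whose overlap is bounded below independently of $n$.

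**Theorem 3 ($\ell_\infty$ Upper Bound).** On every task that is $\lambda$-smooth with respect to a $1$-log-concave measure, `RandAttack` is $\varepsilon$-optimal for $K=[-\rho,\rho]^n$. Its number of queries is at most
$$\Big\lceil4\ln(5\lambda/\varepsilon)\cdot\exp\!\big(192\ln^2(5\lambda/\varepsilon)/\rho^2\big)\Big\rceil.$$

**Dimension-free query complexity.** The attack does not need to know the reference measure, and all its queries lie in $x+K$. For fixed $\lambda$ and $\varepsilon$, it takes $O(n)$ time when $\rho$ is constant, and polynomial time whenever $\rho=\Omega(1/\sqrt{\ln n})$.

## 5 Algorithm for General Norms

For other norms, noise that stays inside $K$ can be too weak (see Theorem 5). Algorithm 2 uses Gaussian noise that leaves $K$, and afterwards converts what it has found into a permitted perturbation. It needs an oracle for Euclidean projection onto $K$. Its cost depends on
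$$\Gamma=\frac{\min\{1,r_{\rm out}\}}{\min\{1,r_{\rm in}\}}.$$

The subroutine $\mathtt{Round}(S,\zeta)$, due to Beigi et al. [2], uses membership queries to move a Gaussian point $\zeta$ into a set $S$. When $\gamma(S)\ge1/4$, its mean squared displacement is at most an absolute constant $C_0\ge1$ (Lemma 5).

> **Algorithm 2** `WalkAttack`
>
> **Input:** example $(x,y)$, threat set $K$, parameter $\delta$.
>
> 1. Set $\sigma=\delta^{3/2}\min\{1,r_{\rm in}\}/\sqrt{2C_0}$, $\ \Lambda=\min\{r_{\rm out},\sqrt{2L}\}/\sigma$, and $\mathcal D=(1-\delta)K/\sigma$.
> 2. Set $J=\lfloor256\Lambda^2\rfloor+1$, $\ k=\lceil1024n\Lambda^2\rceil$, and $M=\lceil L(128\Lambda^2e^{2\Lambda^2})^J\rceil$.
> 3. Draw $g\sim\gamma$. Set $z=(1-\sigma^2)x+\sigma\sqrt{1-\sigma^2}\,g$ and $\zeta=(x-z)/\sigma$.
> 4. Define $f(w)=\mathbf 1[h(z+\sigma w)\ne y]$.
> 5. Run $M$ independent walks. Each starts at $v=0$ and takes $J$ steps of the following form:
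>    - Draw $w\sim N(v,I/2)$ and $\xi_1,\dots,\xi_k\sim\gamma$ independently.
>    - Set $\hat g=\frac{\sqrt2}{k}\sum_i f(w+\xi_i/\sqrt2)\,\xi_i$.
>    - Replace $v$ by the projection of $v+\hat g/16$ onto $\mathcal D$.
> 6. For each visited point $v$:
>    - Run $\zeta'\leftarrow\mathtt{Round}(\{w:f(v+w)=1\},\zeta)$, aborting after $8n^3/\delta$ queries.
>    - If it finishes with $f(v+\zeta')=1$ and $\sigma\|\zeta'-\zeta\|\le\delta r_{\rm in}$, return $z+\sigma(v+\zeta')$.
> 7. Return $x$.

**Using the input as the noise.** Line 3 writes $x=z+\sigma\zeta$. For Gaussian $x$, the vector $\zeta$ is Gaussian and independent of $z$. The walks depend on $x$ only through $z$, and they attack the Gaussian smoothing of $h$, the object used in randomized smoothing [6]. Line 6 then uses $\zeta$ to obtain an error of $h$ itself. The returned perturbation is $\sigma v+\sigma(\zeta'-\zeta)$, which lies in $(1-\delta)K+\delta K=K$.

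**Global search by random gradients.** The smoothed classifier may have many local optima. By (2), however, we only need to find targets within distance $\Lambda$ of the origin. With dimension-free probability, a gradient taken at a random nearby point leads toward such a target, and $O(\Lambda^2)$ steps of this kind are enough.

**Theorem 4 (General Upper Bound).** For every threat set $K$, `WalkAttack` is $\varepsilon$-optimal on every task that is $\lambda$-smooth with respect to $\gamma$. It uses at most
$$n^3\exp\!\big(O(\Gamma^4(\lambda/\varepsilon)^7)\big)$$
queries and projections, with $\mathrm{poly}(n)$ further operations for each.

**Range of the result.** For $\ell_2$ balls, $\Gamma=1$ at every radius. For any other norm, $\Gamma=O(1)$ as soon as $r_{\rm in}=\Omega(1)$. This covers the whole range in which concentration of measure forces a non-vanishing risk. Indeed, $K$ lies in a slab of half-width $r_{\rm in}$, so some balanced halfspace task has $R^*(K)\le r_{\rm in}$.

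For bounded $\lambda$ and $\Gamma$, we may take $\varepsilon=(\ln n)^{-1/7}$ and keep polynomial time. The best risk against polynomial-time attackers is then $R^*(K)-o(1)$.

## 6 Lower Bounds

We call an attack *local* if all its queries lie in $x+K$. For $s\in\{\pm1\}^n$, let $h_s(x)=\mathbf 1[\langle s,x\rangle>0]$. Let task $s$ have $X\sim\gamma$ and $Y=h_s(X)$.

**Theorem 5 (Query Lower Bound).** Let $K\supseteq[-3/\sqrt n,3/\sqrt n]^n$. Suppose an attack with at most $N$ queries is $0.1$-optimal on task $s$ for every $s$. Then
$$2^{N+1}\ge0.1\exp\!\big(n/(128r_{\rm out}^2)\big).$$
If the attack is local, the same bound holds with $2(N+1)$ in place of $2^{N+1}$.

For $K=[-\rho,\rho]^n$ with small $\rho\ge3/\sqrt n$, local attacks need $\exp(\Omega(1/\rho^2))$ queries, even if they are adaptive. This matches the dependence on $\rho$ in Theorem 3. For $K=3B$, every attack needs $\Omega(n)$ queries and local attacks need $\exp(\Omega(n))$. Thus an attack as general as `WalkAttack` has to query outside the threat set, and its query count has to grow with $n$.

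The next statement shows that some bound on $\lambda$ is necessary. It is a simple construction in the spirit of Garg et al. [12]. Attacks here are ordinary probabilistic polynomial-time machines that read the digits of their input.

**Theorem 6 (Necessity of Smoothness).** Assume that length-preserving one-way functions exist. For even $n$, there are a task that is $2^{O(n)}$-smooth with respect to $\gamma$ and a polynomial-time classifier $h$ such that $R^*([-1,1]^n)=1/2$, while $R(h,\mathcal A)$ is negligible for every polynomial-time attack $\mathcal A$.

## 7 Conclusion and Future Work

On smooth binary tasks, short perturbations attain the adversarial Bayes risk of every norm. For $\ell_2$ balls and for threat sets of constant inradius, label queries attain this risk in polynomial time. In these settings computational hardness cannot improve the best achievable robust accuracy.

Our results leave three questions open. The first is whether polynomial time suffices for non-Euclidean threat sets of rapidly vanishing inradius, such as $\ell_\infty$ balls with $\rho=o(1/\sqrt{\ln n})$. The second is the correct dependence on $\lambda/\varepsilon$, which in our bounds is far too large for practical use. The third is the extension to more than two classes.

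# Appendix

## A Proofs for the Structure of the Bayes Risk

Theorems 1 and 2 rest on Lemmas 1 and 2. We use three standard facts, which can be found in [1].

- **Kantorovich duality.** A continuous cost on a product of compact sets has an optimal coupling and continuous optimal dual potentials.
- **Alexandrov's theorem.** At almost every point, a locally semiconcave function has a second-order expansion, and its gradient is differentiable relative to the set where it exists.
- **Change of variables** [1, Lemma 5.5.3]. Let $\alpha$ have density $a$, and let $T$ be injective and approximately differentiable on a set of full $\alpha$-measure. Then $T_\#\alpha$ has a density $b$ if and only if $\det DT\ne0$ $\alpha$-a.e. In that case, $a(x)=b(T(x))\,|\det DT(x)|$ $\alpha$-a.e.

**Lemma 1 (Constrained Interpolation).** Let $\nu$ be $\kappa$-log-concave with $\kappa\ge0$. Let $\alpha,\beta\le\lambda\nu$ be compactly supported measures that have a coupling $\pi_0$ concentrated on $\{x'-x\in2K\}$. Then they have a coupling $\pi$, concentrated on the same set, such that for all $t\in[0,1]$ and all Borel sets $E$,
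$$\int\mathbf 1_E\big((1-t)x+tx'\big)\,e^{\kappa t(1-t)\|x'-x\|^2/2}\,d\pi\le\lambda\nu(E).\tag{3}$$

*Proof.* For $t\in\{0,1\}$, every coupling satisfies (3), so let $0<t<1$. We apply McCann's Jacobian argument [18] to a penalized cost.

*Step 1: the cost.* Write $2K=\bigcap_{i\ge1}\{u:\langle e_i,u\rangle\le\theta_i\}$ with unit vectors $e_i$ and $\theta_i>0$. The function
$$\psi(u)=\sum_i2^{-i}\big(\langle e_i,u\rangle-\theta_i\big)_+^3$$
is convex, nonnegative and $C^2$, and it vanishes exactly on $2K$. Fix $j\ge1$ and put $c(u)=\|u\|^2/2+j\psi(u)$, so that $D^2c\succeq I$. Let $\pi_j$ be a coupling of $\alpha$ and $\beta$ that minimizes $\int c(x'-x)$.

*Step 2: the transport map.* By duality, there is a continuous $\chi$ such that the minimum
$$\varphi(x)=\min_{x'\in\operatorname{supp}\beta}\,[c(x'-x)-\chi(x')],\qquad x\in\mathbb R^n,$$
is attained at $x'$ whenever $(x,x')\in\operatorname{supp}\pi_j$. Since $c$ is $C^2$ and $\operatorname{supp}\beta$ is compact, $\varphi$ is locally semiconcave. Since $\alpha$ has a density, Alexandrov's theorem applies at $\alpha$-almost every $x$.

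Take such an $x$ with $(x,x')\in\operatorname{supp}\pi_j$. The function $w\mapsto c(x'-w)-\varphi(w)$ is minimized at $w=x$. Hence, with $H=D^2c(x'-x)$,
$$\nabla c(x'-x)=-\nabla\varphi(x),\qquad H-D^2\varphi(x)\succeq0.$$
The first relation determines $x'=T(x):=x+(\nabla c)^{-1}(-\nabla\varphi(x))$. Differentiating it gives
$$DT(x)=H^{-1}\big(H-D^2\varphi(x)\big).$$
This matrix is similar to $H^{-1/2}(H-D^2\varphi(x))H^{-1/2}$, so its eigenvalues $\mu_i$ are real and nonnegative. Put $T_t=(1-t)\,\mathrm{id}+tT$. By the weighted AM–GM inequality,
$$\det DT_t=\prod_i(1-t+t\mu_i)\ge(\det DT)^t.\tag{4}$$

*Step 3: injectivity.* Exchanging the roles of $\alpha$ and $\beta$ shows that $x$ is also a function of $x'$, $\pi_j$-a.e. So $T$ is injective on a set of full $\alpha$-measure.

Now suppose $T_t(x_1)=T_t(x_2)$ with $x_1\ne x_2$, and put $u_i=T(x_i)-x_i$. Then $x_2-x_1=t(u_1-u_2)$, so $u_1\neq u_2$, and
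$$T(x_2)-x_1=tu_1+(1-t)u_2,\qquad T(x_1)-x_2=(1-t)u_1+tu_2.$$
Strict convexity gives $c(T(x_2)-x_1)+c(T(x_1)-x_2)<c(u_1)+c(u_2)$. But $T(x_i)$ attains the minimum that defines $\varphi(x_i)$, and adding these two optimality conditions gives the reverse inequality. So $T_t$ is injective too.

*Step 4: the densities.* Let $a,b\le\lambda e^{-V}$ be the densities of $\alpha$ and $\beta$. Since $\det DT_t\ge(1-t)^n>0$, the measure $(T_t)_\#\alpha$ has a density $a_t$. Change of variables gives $\det DT(x)=a(x)/b(T(x))$. Together with (4) and the convexity of $V-\kappa\|\cdot\|^2/2$, this yields, for $\alpha$-a.e. $x$,
$$a_t(T_t(x))=\frac{a(x)}{\det DT_t(x)}\le a(x)^{1-t}\,b(T(x))^t\le\lambda\,e^{-V(T_t(x))}\,e^{-\kappa t(1-t)\|T(x)-x\|^2/2}.$$
Move the last factor to the left and integrate in the variable $T_t(x)$ over $E$. This proves (3) for $\pi_j$.

*Step 5: the limit.* All $\pi_j$ are supported in one compact set, so a subsequence converges weakly to a coupling $\pi$. Comparing $\pi_j$ with $\pi_0$ gives
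$$j\int\psi(x'-x)\,d\pi_j\le\frac12\int\|x'-x\|^2\,d\pi_0.$$
Therefore $\int\psi(x'-x)\,d\pi=0$, and $\pi$ is concentrated on $\{x'-x\in2K\}$. If $\mathbf 1_E$ is replaced by a bounded continuous nonnegative function, inequality (3) passes to the limit. It then follows for all Borel sets. ∎

**Lemma 2 (Residual Matching).** Let the task be $\lambda$-smooth with respect to a $\kappa$-log-concave $\nu$. Let $K'\subseteq K$ be threat sets, and let $0<m<R^*(K)-R^*(K')$. Then there are a closed set $A$ and a measure $\pi$ with $|\pi|\ge m$ such that (3) holds and, $\pi$-almost everywhere,
$$x\in A,\qquad x'\notin A+2K',\qquad x'-x\in2K.$$

*Proof.* By (1), there is a closed $A$ with $P_0(A^c)+P_1(A+2K')<R^*(K)-m$. Take a $K$-matching of mass $R^*(K)$, and delete the pairs with $x\notin A$ or $x'\in A+2K'$. More than $m$ mass remains, and this is still true after restricting to a large enough ball.

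Apply Lemma 1 to the two marginals of the remaining measure. The new coupling has the same marginals, so the conditions $x\in A$ and $x'\notin A+2K'$ still hold. ∎

**Proof of Theorem 1.** Let $K'=K\cap rB$, and take any $0<m<R^*(K)-R^*(K')$. The pairs given by Lemma 2 satisfy $x'-x\in2K\setminus2K'$, so $\|x'-x\|>2r$. Inequality (3) with $\kappa=1$, $t=1/2$ and $E=\mathbb R^n$ gives $me^{r^2/2}\le\lambda$. Since $m$ was arbitrary, the theorem follows. ∎

**Proof of Theorem 2.** Let $K'=(1-\eta)K$, take any $0<m<R^*(K)-R^*(K')$, and apply Lemma 2. Let $d(w)$ be the distance from $w$ to $A$ in the norm with unit ball $2K$. Almost every pair has $d(x)=0$ and $d(x')>1-\eta$, and has length at most $1$ in this norm. By the triangle inequality, $(1-t)x+tx'$ lies in
$$E_t=\{w:\ t-\eta<d(w)\le t\}.$$
Inequality (3) now gives $m\le\lambda\nu(E_t)$ for every $t\in[0,1]$. The sets $E_t$ with $t=0,\eta,\dots,\lfloor1/\eta\rfloor\eta$ are disjoint, and there are more than $1/\eta$ of them. Summing over them gives $m\le\lambda\eta$. ∎

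## B Proof for Algorithm `RandAttack`

**Lemma 3 (Overlap).** For $0\le v\le1-\delta$,
$$\omega(v):=\int\sqrt{q(s)\,q(s-2\rho v)}\,ds\ \ge\ e^{-48Lv^2}.$$

*Proof.* Direct integration gives $\omega(v)=(1-v)\cos\pi v+\pi^{-1}\sin\pi v$ on $[0,1]$. Thus $\omega(0)=1$, $\omega(1)=0$ and $\omega'(v)=-\pi(1-v)\sin\pi v$. Recall that $\delta\le1/5$, so $L>1$.

If $v\le1/4$, then $\omega(v)\ge1-\pi^2v^2/2\ge e^{-\pi^2v^2}$, which suffices.

If $1/4\le v\le1-\delta$, we use $\sin\pi s\ge2s$ on $[0,1/2]$ to get
$$\omega(v)\ge\omega(1-\delta)=\int_0^\delta\pi s\sin(\pi s)\,ds\ge\delta^3=e^{-3L}\ge e^{-48Lv^2}.\qquad∎$$

**Proof of Theorem 3.** Consider a pair $(x,x')$ from a $K_\delta$-matching of mass $R^*(K_\delta)$, and put $v_i=|x_i'-x_i|/(2\rho)$. Then $v_i\le1-\delta$ and $\sum_iv_i^2\le2L/\rho^2$.

Let $p$ and $p'$ be the densities of $x+\xi$ and $x'+\xi$. Lemma 3 gives $\int\sqrt{pp'}\ge e^{-96L^2/\rho^2}$. By Cauchy–Schwarz, $(\int\sqrt{pp'})^2\le2\int\min\{p,p'\}$. Hence every classifier satisfies
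$$\Pr[h(x+\xi)=1]+\Pr[h(x'+\xi)=0]\ge\int\min\{p,p'\}\ge\tfrac12e^{-192L^2/\rho^2}.$$
One of the two probabilities is at least $\frac14e^{-192L^2/\rho^2}$. On the corresponding example, $N$ trials succeed with probability at least $1-e^{-L}=1-\delta$.

Integrate over the matching, whose marginals are at most $P_0$ and $P_1$. With (2), we obtain
$$R(h,\mathcal A)\ge(1-\delta)R^*(K_\delta)\ge R^*(K)-3\lambda\delta\ge R^*(K)-\varepsilon.\qquad∎$$

## C Proof for Algorithm `WalkAttack`

Fix $z$ and $y$, and define $G(v)=\mathbb E_{\xi\sim\gamma}f(v+\xi)$. Call $(z,y)$ *exposed* if $G(u/\sigma)\ge1/2$ for some $u\in K_\delta$. Call $v$ *good* if $G(v)\ge1/4$. Note that $\sigma<1$ and $\Lambda\ge\delta^{-3/2}>1$. Lemma 4 analyzes the walks, and Lemma 5 analyzes the rounding.

**Lemma 4 (Search).** If $(z,y)$ is exposed, then Line 5 visits a good point with probability at least $1-\delta$.

*Proof.* There is $v^*\in\mathcal D$ with $\|v^*\|\le\Lambda$ and $G(v^*)\ge1/2$. Put $F(w)=\mathbb Ef(w+\xi/\sqrt2)$. Then
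$$G(v)=\mathbb E_{w\sim N(v,I/2)}F(w),\qquad\nabla F(w)=\sqrt2\,\mathbb E\big[f(w+\xi/\sqrt2)\,\xi\big].$$
Since $0\le f\le1$, we have $\|\nabla F\|\le\sqrt2\,\mathbb E(\xi_1)_+=1/\sqrt\pi$.

Consider a step from a point $v$ that is not good, and suppose $\Delta=v^*-v$ has $\|\Delta\|\le\Lambda$. By the mean value theorem, some $v'$ on the segment $[v,v^*]$ has $\langle\nabla G(v'),\Delta\rangle\ge1/4$. Let
$$W=\{w:\langle\nabla F(w),\Delta\rangle\ge1/8\}.$$
The inner product in this definition is at most $\Lambda$, and its mean under $N(v',I/2)$ is at least $1/4$. So $W$ has probability at least $1/(8\Lambda)$ under $N(v',I/2)$.

The likelihood ratio of $N(v',I/2)$ to $N(v,I/2)$ has second moment $e^{2\|v'-v\|^2}\le e^{2\Lambda^2}$. By Cauchy–Schwarz, the point $w$ drawn by the algorithm lies in $W$ with probability at least $e^{-2\Lambda^2}/(64\Lambda^2)$.

Given $w$, we have $\mathbb E\|\hat g-\nabla F(w)\|^2\le2n/k$. By Markov's inequality, $\|\hat g-\nabla F(w)\|\le1/(16\Lambda)$ with probability at least $1/2$. Both events therefore occur with probability at least
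$$p_0=e^{-2\Lambda^2}/(128\Lambda^2).$$
When they do, $\langle\hat g,\Delta\rangle\ge1/16$ and $\|\hat g\|\le1$, so
$$\|v+\hat g/16-v^*\|^2\le\|\Delta\|^2-\tfrac{2}{256}+\tfrac1{256}=\|\Delta\|^2-\tfrac1{256}.$$
Projection onto the convex set $\mathcal D$ does not increase the distance to $v^*$.

Let $\mathcal E_i$ be the event that, after $i$ steps, either the walk has visited a good point or its position satisfies $\|v-v^*\|^2\le\Lambda^2-i/256$. Then $\mathcal E_0$ holds, and $\Pr[\mathcal E_{i+1}\mid\mathcal E_i]\ge p_0$. Since $J>256\Lambda^2$, the event $\mathcal E_J$ forces a good point. Each walk thus succeeds with probability at least $p_0^J$, and all $M$ walks fail with probability at most $e^{-Mp_0^J}\le\delta$. ∎

The next lemma is a special case of the result of Beigi et al. [2]. We include a proof for completeness.

**Lemma 5 (Rounding).** There are an algorithm `Round` and an absolute constant $C_0\ge1$ with the following property. Given membership queries to a Borel set $S$ with $\gamma(S)\ge1/4$, and an input $\zeta\sim\gamma$, it outputs $\zeta'\in S$ with $\mathbb E\|\zeta'-\zeta\|^2\le C_0$. It makes at most $4n^3$ queries in expectation.

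*Proof.* Let $\mu$ be $\gamma$ conditioned on $S$. We choose the coordinates of $\zeta'$ in order. Given $\zeta'_{<i}$, let $\mu_i$ be the conditional law of coordinate $i$ under $\mu$. Draw $n^2$ samples from $\mu_i$ by completing $\zeta'_{<i}$ with Gaussian coordinates and rejecting points outside $S$. Also draw $n^2-1$ standard normal numbers, and find the rank of $\zeta_i$ when it is added to them. Let $\zeta_i'$ be the sample from $\mu_i$ with the same rank.

This rank is uniform and independent of both sorted lists. So $\zeta_i'\sim\mu_i$, and hence $\zeta'\sim\mu$. One sample costs $\mathbb E[1/\gamma(S\mid\zeta'_{<i})]\le1/\gamma(S)\le4$ queries on average, which gives the query bound.

Let $\gamma_1=N(0,1)$, let $\hat\mu_i$ and $\hat\gamma_1$ be the empirical laws of the two lists, and let $W_2$ be the quadratic Wasserstein distance. Matching by rank is optimal on the line, so
$$\mathbb E(\zeta_i'-\zeta_i)^2=\mathbb EW_2^2(\hat\mu_i,\hat\gamma_1)\le3\,\mathbb E\big[W_2^2(\hat\mu_i,\mu_i)+W_2^2(\mu_i,\gamma_1)+W_2^2(\gamma_1,\hat\gamma_1)\big].$$
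Talagrand's inequality [23] states that $W_2^2(\mu_i,\gamma_1)\le2\,\mathrm{KL}(\mu_i\|\gamma_1)$. By the chain rule, $\sum_i\mathbb EW_2^2(\mu_i,\gamma_1)\le2\,\mathrm{KL}(\mu\|\gamma)\le2\ln4$.

For the other two terms, consider a law with distribution function $U$ and sixth moment $m_6$. Let $\hat U$ be its empirical distribution function from $n^2$ samples. The inequality $(a-b)^2\le2\big|a|a|-b|b|\big|$, applied to the quantile coupling, bounds the squared $W_2$ distance between them by $4\int|s|\,|\hat U(s)-U(s)|\,ds$. Moreover,
$$\mathbb E|\hat U(s)-U(s)|\le n^{-1}\sqrt{U(s)(1-U(s))}\le n^{-1}\min\{1,\sqrt{m_6}\,|s|^{-3}\}.$$
So the expected squared distance is $O((1+m_6)/n)$. The sixth moment of $\gamma_1$ is $15$, and that of $\mu_i$ averages to at most $60$ because $\mu\le4\gamma$. Summing over $i$ gives $O(1)$. ∎

**Proof of Theorem 4.** We first bound the probability that $(z,Y)$ is exposed. Take a pair $(x,x')$ from a $K_\delta$-matching of mass $R^*(K_\delta)$, and form $z$ and $z'$ in Line 3 from the same $g$. Then $z'-z=(1-\sigma^2)(x'-x)\in2K_\delta$. So the midpoint $\bar z$ lies in both $z+K_\delta$ and $z'+K_\delta$.

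The probabilities of $h(\bar z+\sigma\xi)\ne0$ and of $h(\bar z+\sigma\xi)\neq1$ sum to one. Hence $(z,0)$ or $(z',1)$ is exposed. Integrating over $g$ and the matching gives
$$\Pr[(z,Y)\text{ is exposed}]\ge R^*(K_\delta).$$
By Lemma 4, the algorithm visits a good point with probability at least $R^*(K_\delta)-\delta$.

Next we bound the loss from rounding. For the analysis, run `Round` at every visited point. Let $\mathcal F$ be the event that a good point is visited, but the test in Line 6 fails at the first such point.

Fix $y$, and suppose for the moment that $x\sim\gamma$. Then $\zeta=\sigma x-\sqrt{1-\sigma^2}\,g$ is standard Gaussian. It is jointly Gaussian and uncorrelated with $z$, so it is independent of $z$ and of the walks. Lemma 5 therefore applies at the first good point.

By Markov's inequality, the call is aborted with probability at most $\delta/2$. Likewise, $\|\zeta'-\zeta\|>\sqrt{2C_0/\delta}$ has probability at most $\delta/2$. Since $\sigma\sqrt{2C_0/\delta}\le\delta r_{\rm in}$, we get $\Pr[\mathcal F]\le\delta$ when $x\sim\gamma$. Under the task, $P_y\le\lambda\gamma$ for both labels, so $\Pr[\mathcal F]\le2\lambda\delta$.

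Every point returned in Line 6 is misclassified and lies in $x+K$. Combining these bounds with (2),
$$R(h,\mathcal A)\ge R^*(K)-2\lambda\delta-\delta-2\lambda\delta\ge R^*(K)-\varepsilon.$$

Finally, $\Lambda=O(\Gamma\sqrt L\,\delta^{-3/2})$, so $\Lambda^4=O(\Gamma^4\delta^{-7})$. The algorithm visits $M(J+1)=\exp(O(\Lambda^4))$ points. At each one it makes at most one projection and at most $k+8n^3/\delta+1$ queries. This gives the stated cost. ∎

## D Proofs for the Lower Bounds

**Proof of Theorem 5.** Put $\tau=\langle s,x\rangle/\sqrt n$. The reflection $x\mapsto x-2\tau s/\sqrt n$ preserves $\gamma$ and exchanges the two classes. Its displacement lies in $2K$ when $|\tau|\le3$. By (1), every task $s$ has $R^*(K)\ge\Pr[-3\le\tau<0]>0.49$. The attack must therefore have risk at least $0.39$ against $h_s$.

Now draw $s$ uniformly, and fix $x$ and the coins of the attack. We claim that there is a list of $Q$ perturbations in $K$, independent of $s$, such that the attack succeeds only if one of them changes the value of $h_s$.

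For a general attack, list the outputs over both labels and all answer sequences, so that $Q\le2^{N+1}$. For a local attack and each label $y$, list the queries and the output of the run in which every answer is $y$, so that $Q\le2(N+1)$. If none of these points is misclassified, the real run coincides with that run and fails.

For each listed $u$, Hoeffding's inequality gives
$$\Pr_s\big[|\langle s,u\rangle|/\sqrt n\ge1/8\big]\le2e^{-n/(128r_{\rm out}^2)}.$$
Also $\Pr[|\tau|\le1/8]\le0.1$. Averaging over $x$ and the coins, we obtain $0.39\le0.1+2Qe^{-n/(128r_{\rm out}^2)}$, which proves both claims. ∎

**Proof of Theorem 6.** Let $n=2m$, and let $F:\{\pm1\}^m\to\{\pm1\}^m$ be one-way. Draw $s\in\{\pm1\}^m$, $Y\in\{0,1\}$ and $\xi\in[-\frac12,\frac12]^n$ uniformly and independently, and put
$$X=(2F(s),\,2Ys)+\xi.$$
The density of $X$ is at most $1$ and is supported in $[-\frac52,\frac52]^n$. So the task is $2^{O(n)}$-smooth with respect to $\gamma$. Pairing the two examples that share $(s,\xi)$ gives a $[-1,1]^n$-matching of mass $1/2$. Hence $R^*([-1,1]^n)=1/2$.

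Define $h(w,w')=\mathbf 1[F(\operatorname{sign}w')=\operatorname{sign}w]$ for $w,w'\in\mathbb R^m$. A permitted perturbation cannot change the sign of a coordinate whose magnitude is at least $3/2$. So no attack succeeds when $Y=1$.

When $Y=0$, the input can be generated from $F(s)$ alone. A successful attack outputs $(w,w')$ with $F(\operatorname{sign}w')=F(s)$, and so inverts $F$. A polynomial-time attack does this only with negligible probability. ∎
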